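# Neural Jump ODEs Predict Lipschitz Diffusions at the Minimax Rate $N^{-2/(d+2)}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Jump ODE (NJ-ODE) of Herrera, Krach and Teichmann learns the conditional expectation of an irregularly observed diffusion from $N$ independent paths. Its known guarantees are asymptotic and give no rate. We find the optimal rate under the original assumptions on the process. In every dimension $d$, an NJ-ODE with ReLU networks of size $N^{d/(d+2)}$, trained with the original objective, has excess loss $N^{-2/(d+2)}$ up to logarithms. The bound is uniform over all laws of the observation times. The coefficients need only be Lipschitz in space and measurable in time, and the diffusion may degenerate. No method has a better exponent, already for two fixed observation times. Hence the two time arguments of the prediction, in one of which it is only $1/2$-Hölder, cost at most logarithms. The proof rests on a new approximation theorem for degenerate Kolmogorov equations.

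## 1 Introduction

Many time series are modelled by a stochastic differential equation (SDE)
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t \tag{1}$$
in $\mathbb R^d$, with unknown coefficients and with paths that are recorded at a few irregular times. The best forecast in mean square is the conditional expectation $\hat X$ given the records so far. Herrera, Krach and Teichmann (2021), cited as HKT below, proposed the NJ-ODE to learn $\hat X$ without estimating $\mu$ and $\sigma$.

Their main theorem states that the trained model converges to $\hat X$ when the network size $M$ grows and the number of paths follows a suitable sequence $N_M$. That sequence is defined through the unknown true loss. Later work covers far more general processes, but to our knowledge all of these guarantees are qualitative. They do not say how many paths a given accuracy requires, or whether another method could manage with fewer.

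**Contribution.** We prove a finite-sample bound for the NJ-ODE that is explicit in $M$ and $N$, and a lower bound for all methods that matches it up to logarithms. No assumption on the process is added. We remove the time regularity of the coefficients and the integrability of the number of observations. At the price of a factor $N^{o(1)}$ we also remove the boundedness of the coefficients, which admits the Black–Scholes and Ornstein–Uhlenbeck models. The main step shows that the conditional mean, a function of $d+2$ variables, is as cheap to approximate as a Lipschitz function of $d$ variables, up to logarithms.

**Precise formulation.** The main text explains the result and the reasons for it. Formal statements and complete proofs are in the appendix.

## 2 Problem statement

We are given $N$ independent solutions of (1) on $[0,1]$. Each is observed at its own random times $0=t_0<t_1<\dots<t_n$, which are independent of the path. If the last observation of a new path was $x$ at time $s$, the optimal prediction for time $t$ is
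$$u(s,t,x)=\mathbb E[X_t\mid X_s=x].$$
We ask how fast $u$ can be learned.

The function $u$ is Lipschitz in $(t,x)$ and $1/2$-Hölder in $s$. A general function of this regularity takes about $\varepsilon^{-(d+3)}$ bits to describe with accuracy $\varepsilon$. Standard regression theory therefore offers the squared error $N^{-2/(d+5)}$. For scalar processes this is $N^{-1/3}$, whereas we obtain $N^{-2/3}$.

**Example.** The Hölder exponent cannot be raised. Let $X$ be a scalar Brownian motion until time $1/2$, and let $dX_t=|X_t|\,dt$ afterwards. For $s\le 1/2$,
$$u(s,1,0)=(e^{1/2}-e^{-1/2})\sqrt{(1/2-s)/(2\pi)}.$$
Our assumptions allow noise and drift to alternate in this way arbitrarily often, and differently in different regions.

## 3 Background

**NJ-ODE.** The model consists of three networks $\theta=(f,\rho,g)$. An observation $x_i$ at time $t_i$ resets the latent state, which then follows an ODE until the next observation:
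$$H_{t_i}=\rho(x_i),\qquad \dot H_t=f(H_t,x_i,t_i,t-t_i),\qquad Y_t=g(H_t).$$

**Objective function.** The loss of HKT on one path is
$$\mathcal L(Y)=\frac1n\sum_{i=1}^n\big(|X_{t_i}-Y_{t_i}|+|Y_{t_i}-Y_{t_i-}|\big)^2. \tag{2}$$
Training minimizes its average $\hat\Phi_N(\theta)$ over the $N$ paths. The *excess loss* $\mathbb E\mathcal L(Y)-\mathbb E\mathcal L(\hat X)$ dominates the mean squared distance between $Y$ and $\hat X$ just before the observations.

## 4 Proposed method – NJ-ODEs of controlled size

**Model class.** We keep the architecture and the loss, and we train all three networks. They are sparse deep ReLU networks with at most $M$ nonzero parameters each, whereas HKT state their theorem for sigmoid networks. Inputs and outputs are clipped to a large cube. The field $f$ is one-sided Lipschitz in the latent state. This condition holds automatically for relaxation fields $f=\lambda\,(F(t_i,t,x_i)-H)$ with $\lambda>0$, which resemble those of De Brouwer et al. (2019) and already suffice for the optimal rate.

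**Why small networks suffice.** Start particles on a grid of mesh $\varepsilon$ and drive all of them by one Brownian path. Along a particle $\xi$, the process $s\mapsto u(s,t,\xi(s))$ is a martingale. For two particles at distance $2^{-k}$, the difference of these martingales has second moment $O(4^{-k})$. It therefore moves by $\varepsilon$ only about $4^{-k}/\varepsilon^2$ times.

A dyadic tree of particles has about $2^{dk}$ such pairs at level $k$. For $d\ge2$, roughly $\varepsilon^{-d}$ recorded moves thus describe $u$ along all particles at all times $s$. The particles stay dense, so $u$ can be recovered from them. For $d=1$ this count is too large. There we move the particles by the drift alone and replace the martingale bound by a weighted energy estimate.

## 5 Main result – the optimal convergence rate

The formal versions of the following statement are Theorem E.1, Corollary E.3 and Theorem E.5.

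**Theorem 5.1 (informal).** *Let the coefficients be bounded, Lipschitz in space and measurable in time. For every law of the observation times, the NJ-ODE of size $M=\lceil N^{d/(d+2)}\rceil$ that minimizes $\hat\Phi_N$ has excess loss at most*
$$C(\log N)^{14}\,N^{-2/(d+2)}.$$
*In the $L^1$-distances used by HKT it converges at rate $N^{-1/(d+2)}$, up to logarithms. No method achieves a better exponent uniformly over this class.*

The lower bound holds for each observation scheme with a gap. This includes random subsets of a fixed grid, as in the synthetic experiments of HKT. For schemes without a gap, such as Poisson sampling, we prove only the upper bound. Like HKT, we solve the ODE exactly and do not analyse the optimizer. The optimization error enters our bound additively.

## 6 Related work

**Guarantees for NJ-ODEs.** Consistency has been extended to path-dependent processes (Krach et al., 2022), noisy and dependent observations (Andersson et al., 2024), input-output systems (Heiss et al., 2024) and generative modelling (Crowell et al., 2025). Krach et al. (2026) treat function-valued processes and weaken continuity assumptions to integrability. These settings are broader than ours, and the results are limit theorems.

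**Rates for diffusions.** Oga and Koike (2024) and Zhao et al. (2025) obtain rates for neural drift estimation. Zhao et al. (2026) bound the error of learned transition kernels. These works use time-homogeneous coefficients and an equidistant grid, so their targets have no time arguments. The drift rates also require a vanishing mesh.

**Techniques.** Our covering argument follows Schmidt-Hieber (2020). Our lower bound embeds Lipschitz regression (Stone, 1982) in an SDE and uses Assouad's method (Tsybakov, 2009). These parts are standard.

The new part is Theorem D.1, which draws on several known ideas. Networks for transport equations have been built along characteristics (Laakmann and Petersen, 2021; Dahmen, 2022). Networks for Kolmogorov equations have been built by freezing a Monte Carlo average (Jentzen et al., 2018); we instead freeze a single flow and use it as a coordinate system. Hierarchical differences come from sparse grids (Bungartz and Griebel, 2004). We also use the extension formula of McShane (1934), as Beck et al. (2022) do for networks, and the median device of Lu et al. (2021). Kim and Kim (2018) prove weighted derivative estimates for degenerate equations with space-independent coefficients.

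## 7 Conclusion

Up to logarithms, predicting a Lipschitz diffusion from arbitrary independent observation times is no harder than Lipschitz regression in $d$ variables, and the NJ-ODE attains this rate. We leave open the exact logarithmic factor and the best rate for a fixed scheme without gaps.

# Appendix

## A Setup

### A.1 Stochastic process $X$

After rescaling time, the horizon is $1$. Let $X$ solve (1), where $W$ is a finite-dimensional $(\mathcal F_t)$-Brownian motion. We write $|\cdot|$ for the Euclidean or Frobenius norm. We always assume:

**(A)** $|X_0|\le L$, and each $\varphi\in\{\mu,\sigma\}$ is Borel with $|\varphi(t,0)|\le L$ and $|\varphi(t,x)-\varphi(t,y)|\le L|x-y|$.

Where stated, we also assume:

**(B)** $|\mu|\le L$ and $\int_0^1\sup_x|\sigma(t,x)|^2dt\le L^2$.

Every model of HKT satisfies (A) and (B) for some $L$. Positive constants $C,c_0,c_1,M_0,N_0$ depend only on $d$ and $L$, and $C$ may change from line to line. We put $X^*=\sup_t|X_t|$ and write $X^{s,x}$ for the solution started from $x$ at time $s$.

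### A.2 Random observation dates

The number $n<\infty$ and the times $0=t_0<\dots<t_n\le1$ are random and independent of $X$. Their joint law, the *scheme*, is arbitrary. Empty averages are $0$, and $\tau(t)$ is the last observation time not after $t$. A *predictor* is a càdlàg process $Z$ such that $Z_t$ is a measurable function of the times and values observed up to $t$.

## B Optimal approximation $\hat X$ of the process $X$

For $s\le t$ let
$$u(s,t,x)=\mathbb E X_t^{s,x},\qquad v(s,t,x)=\mathbb E\,\mu(t,X^{s,x}_t).$$
By independence and the Markov property, the optimal predictor is $\hat X_t=u(\tau(t),t,X_{\tau(t)})$.

**Lemma B.1.** *If $p\ge2$ and $I=[a,b]$ satisfies $p|I|\le c_0$, then*
$$\Big\|\sup_{t\in I}|X_t^{a,x}-x|\Big\|_p\le C\sqrt{p|I|}\,(1+|x|),\qquad \Big\|\sup_{t\in I}|X^{a,x}_t-X^{a,y}_t|\Big\|_p\le2|x-y|. \tag{3}$$
*For all $p\ge2$ and $s\le t$,*
$$\Big\|\sup_{r\ge s}|X_r^{s,x}|\Big\|_p\le e^{Cp}(1+|x|),\qquad \|X_t^{s,x}-X^{s,y}_t\|_p\le e^{Cp}|x-y|. \tag{4}$$

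*Proof.* A real continuous local martingale $Q$ started at $0$ satisfies $\|\sup|Q|\|_p\le C\sqrt p\,\|\langle Q\rangle^{1/2}\|_p$ for $p\ge2$ (Carlen and Krée, 1991, together with Doob's inequality). Apply this to each coordinate. The two norms in (3), call them $z_1$ and $z_2$, are finite and obey
$$z_1\le C\sqrt{p|I|}\,(1+|x|+z_1),\qquad z_2\le|x-y|+C\sqrt{p|I|}\,z_2.$$
For small $c_0$ this gives (3). Iterating over at most $Cp$ intervals gives (4). ∎

**Proposition B.2.** *We have*
$$u(s,t,x)=x+\int_s^t v(s,r,x)\,dr. \tag{5}$$
*Each $\varphi\in\{u,v\}$ satisfies $|\varphi(s,t,x)|\le C(1+|x|)$ and, for $s,s'\le t$,*
$$|\varphi(s,t,x)-\varphi(s',t,x')|\le C\big(|x-x'|+(1+|x|)|s-s'|^{1/2}\big).$$

*Proof.* Taking expectations in (1) gives (5). The growth and Lipschitz bounds follow from (4). For $s<s'$ the Markov property gives $\varphi(s,t,x)=\mathbb E\varphi(s',t,X^{s,x}_{s'})$. Now use $\mathbb E|X_{s'}^{s,x}-x|\le C(1+|x|)\sqrt{s'-s}$. ∎

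We call $R\in[1,N]$ *admissible* if $\mathbb E[(X^*)^2\mathbf 1_{X^*>R}]\le N^{-3}$.

**Lemma B.3.** *For $N\ge N_0$, the radius $R=\exp((\log N)^{2/3})$ is admissible. Under (B), so is $R=\log N$.*

*Proof.* The expectation is at most $R^{2-p}\|X^*\|_p^p$. For the first claim use (4) with $p=\sqrt{\log N}$. Under (B), the martingale inequality above gives $\|X^*\|_p\le C\sqrt p$, and we take $p=\log N$. ∎

## C Neural Jump ODE

### C.1 The model framework

A *network* is a composition of affine maps, with the coordinatewise ReLU between consecutive maps. Its *depth* is the number of affine maps. Its *size* is the number of nonzero parameters, that is, weights and biases.

Let $\Theta_{M,N}$ be the set of triples of networks $f:\mathbb R^{2d+2}\to\mathbb R^d$ and $\rho,g:\mathbb R^d\to\mathbb R^d$ with the following properties:

- Each network has size at most $M$, depth at most $(\log N)^2$ and parameters in $[-N^3,N^3]$.
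- For all $h,h'\in\mathbb R^d$ and $z\in\mathbb R^{d+2}$,
$$\langle f(h,z)-f(h',z),h-h'\rangle\le|h-h'|^2. \tag{6}$$

Let $\Pi_R$ be the projection onto $[-R,R]^d$. From $t_i$ until the next observation, the model is
$$H_{t_i}=\rho(\Pi_RX_{t_i}),\qquad \dot H_t=f(H_t,\Pi_RX_{t_i},t_i,t-t_i),\qquad Y^\theta_t=\Pi_R\,g(H_t).$$

### C.2 Objective function

With $\mathcal L$ from (2), let $\mathcal E(Z)=\mathbb E\mathcal L(Z)-\mathbb E\mathcal L(\hat X)$ and $\mathcal E(\theta)=\mathcal E(Y^\theta)$. In the notation of HKT this is $\Phi(\theta)-\Psi(\hat X)$. When $\mathbb P(n\ge k)>0$, their $L^1(\mathbb P\times\lambda_k)$-distance is
$$d_k(Z,\hat X)=\mathbb E\big[\,|Z_{t_k-}-\hat X_{t_k-}|\;\big|\;n\ge k\big].$$
For a trained model, these expectations are over a new path, with the training data held fixed. Define
$$\Delta(Z)=\frac1n\sum_{i=1}^n|Z_{t_i-}-\hat X_{t_i-}|^2,\qquad S(Z)=\mathcal L(Z)-\frac1n\sum_{i=1}^n|X_{t_i}-Z_{t_i-}|^2.$$
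The triangle inequality gives $S\ge0$. The next lemma is implicit in HKT.

**Lemma C.1.** *Every predictor satisfies $\mathcal E(Z)=\mathbb E\Delta(Z)+\mathbb ES(Z)$. If $\mathbb En<\infty$, then*
$$d_k(Z,\hat X)\le\frac{\sqrt{\mathbb En}}{\mathbb P(n\ge k)}\,\mathcal E(Z)^{1/2}.$$

*Proof.* Since $\hat X_{t_i}=X_{t_i}$,
$$\mathcal L(Z)-\mathcal L(\hat X)=S(Z)+\Delta(Z)+\frac2n\sum_{i=1}^n\langle X_{t_i}-\hat X_{t_i-},\hat X_{t_i-}-Z_{t_i-}\rangle. \tag{7}$$
If $\mathbb E\Delta(Z)=\infty$, then $\mathcal E(Z)=\infty$. Otherwise the last term has mean zero, by conditioning its $i$-th summand on all observation times and on $X_{t_0},\dots,X_{t_{i-1}}$. For the second claim, use $|Z_{t_k-}-\hat X_{t_k-}|\le\sqrt{n\Delta(Z)}$ and Cauchy–Schwarz. ∎

## D Approximation of the conditional mean

Throughout this section, $\ell\ge1$ is an integer and $\varepsilon=2^{-\ell}$.

**Theorem D.1.** *Under (A) there is a network $F$ of size at most $C\ell^6\varepsilon^{-d}$ and depth at most $C\ell$, with parameters bounded by $C\varepsilon^{-2}$, such that*
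$$|F(s,t,x)-u(s,t,x)|\le C\varepsilon\qquad\text{for all } 0\le s\le t\le1,\ x\in[-1,1]^d.$$

We first prove two lemmas. We then describe $u$ along moving particles by step functions with few jumps. Finally we turn this description into a network.

### D.1 Two lemmas

For a continuous $\varphi:I=[a,b]\to\mathbb R^d$, let $\#_\delta(\varphi)$ be the least $k\ge0$ such that some step function $\sum_{i=1}^kz_i\mathbf 1_{[s_i,\infty)}$, with distinct $s_i\in I$, is within $\delta$ of $\varphi$ on $I$. In particular, $\#_\delta(\varphi)=0$ if $|\varphi|\le\delta$.

**Lemma D.2.** *(i) $\#_\delta(\varphi)\le(|\varphi(a)|+\operatorname{TV}(\varphi))/\delta$, where $\operatorname{TV}$ is the total variation on $I$.*

*(ii) If $\varphi$ is a continuous square-integrable martingale, then $\#_\delta(\varphi)$ is bounded by a random variable of mean at most $\mathbb E|\varphi(b)|^2/\delta^2$.*

*Proof.* Let $s_1$ be the first time with $|\varphi|\ge\delta$. Let $s_{i+1}$ be the first time after $s_i$ with $|\varphi-\varphi(s_i)|\ge\delta$. By uniform continuity, only a finite number $k$ of these times exist. Put $z_1=\varphi(s_1)$ and $z_i=\varphi(s_i)-\varphi(s_{i-1})$. The resulting step function is within $\delta$ of $\varphi$, and $|z_i|\ge\delta$ for $i\le k$. This proves (i).

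For (ii), set $s_i=b$ for $i>k$. By optional stopping the $z_i$ are orthogonal in $L^2$, so $\delta^2\,\mathbb Ek\le\sum_i\mathbb E|z_i|^2\le\mathbb E|\varphi(b)|^2$. ∎

The second lemma is needed only for $d=1$. In that case we call coefficients satisfying (A) *regular* if they are smooth in $(t,x)$, vanish for large $|x|$, and obey $|\mu_{xx}|\le L/\varepsilon$. We write $\alpha=|\sigma|^2/2$.

**Lemma D.3.** *For $d=1$, regular coefficients and every $r\in[0,1]$,*
$$\int_0^r\big\|\alpha(s,\cdot)\,v_{xx}(s,r,\cdot)\big\|_{W^{1,1}(-3,3)}\,ds\le C\sqrt\ell .$$

*Proof.* Fix $r$ and reverse time, $s\mapsto r-s$, in $v$ and in the coefficients. Kolmogorov's equation becomes $v_s=\alpha v_{xx}+\mu v_x$. Hence $w=v_x$ solves
$$w_s=(\alpha w_x)_x+\mu w_x+\mu_xw,\qquad |w(0,\cdot)|+\varepsilon|w_x(0,\cdot)|\le 2L. \tag{8}$$
We first study the equation without its last term:
$$z_s=(\alpha z_x)_x+\mu z_x\ \text{ on }[s_0,r],\qquad z(s_0)=z_0\in C_c^\infty. \tag{9}$$
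This is Kolmogorov's equation for the drift $\mu+\alpha_x$ and the diffusion $\sigma$. These coefficients are smooth and compactly supported, so their stochastic flow is smooth (Kunita, 1990) and fixes all large $x$. Thus $z$, like $v$, is smooth and compactly supported. This justifies the integrations by parts below.

Let $\varpi(x)=(1+x^2)^{-1}$, $\|z\|^2=\int z^2\varpi\,dx$ and $\|z\|_\varepsilon=\|z\|+\varepsilon\|z_x\|$. Assumption (A) gives
$$|\alpha_x|\le C\sqrt\alpha,\qquad(\sqrt\alpha+|\mu|)\,|\varpi'|\le C\varpi.$$
Put $q=z_x$, so that $q_s=(\alpha q)_{xx}+(\mu q)_x$.

*Step 1: basic energy.* We have
$$\frac d{ds}\|z\|^2=-2\int\alpha q^2\varpi-2\int\alpha qz\varpi'-\int(\mu\varpi)_xz^2\le-\int\alpha q^2\varpi+C\|z\|^2 .$$
By Gronwall's inequality,
$$\sup_s\|z(s)\|^2+\iint\alpha q^2\varpi\le C\|z_0\|^2. \tag{10}$$

*Step 2: weighted energy.* Let $\vartheta(s,x)>0$ be smooth, and put $\beta=\vartheta_x/\vartheta+\varpi'/\varpi$. Integration by parts gives
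$$\frac d{ds}\int\vartheta q^2\varpi=\int(\vartheta_s-\mu\vartheta_x)q^2\varpi+\int(\mu_x\varpi-\mu\varpi')\vartheta q^2-2\int(q_x+\beta q)(\alpha q_x+\alpha_xq)\vartheta\varpi .$$
By Young's inequality,
$$(q_x+\beta q)(\alpha q_x+\alpha_xq)\ge\tfrac12\alpha q_x^2-C(1+\alpha\beta^2)q^2.$$
Moreover, $\alpha\beta^2\le2\alpha\vartheta_x^2/\vartheta^2+C$. Therefore
$$\frac d{ds}\int\vartheta q^2\varpi+\int\vartheta\alpha q_x^2\varpi\le\int\Big(\vartheta_s-\mu\vartheta_x+C\alpha\frac{\vartheta_x^2}{\vartheta}+C\vartheta\Big)q^2\varpi. \tag{11}$$
The choice $\vartheta=1$, together with (10), yields
$$\|z(s)\|_\varepsilon\le C\|z_0\|_\varepsilon. \tag{12}$$

*Step 3: accumulated diffusion as the weight.* Let $t\mapsto\gamma_t(s,x)$ solve $\dot\gamma=-\mu(t,\gamma)$ with $\gamma_s=x$. Choose
$$\vartheta(s,x)=\varepsilon^2+\int_{s_0}^s\alpha(t,\gamma_t(s,x))\,dt .$$
Then $\vartheta_s-\mu\vartheta_x=\alpha$. Since $|\partial_x\gamma|\le e^L$, Cauchy–Schwarz gives
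$$|\vartheta_x|\le C\int_{s_0}^s\sqrt{\alpha(t,\gamma_t)}\,dt\le C\sqrt\vartheta.$$
So the right side of (11) is at most $C\int(\alpha+\vartheta)q^2\varpi$. By (10) and Gronwall's inequality,
$$\iint\vartheta\alpha q_x^2\varpi\le C\|z_0\|_\varepsilon^2. \tag{13}$$

Along a characteristic $\gamma$, the derivative of $\log\vartheta$ is $\alpha/\vartheta$. The characteristics that meet $[-3,3]$ stay in $[-C,C]$, and on them $\varepsilon^2\le\vartheta\le C$. Substituting $x=\gamma_s(s_0,y)$, whose Jacobian is at most $e^L$, we obtain
$$\int_{s_0}^r\!\int_{-3}^3\frac\alpha\vartheta\,dx\,ds\le C\ell. \tag{14}$$
On $[-3,3]$ we have $\varpi\ge1/10$ and $|\alpha q|+|(\alpha q)_x|\le C\sqrt\alpha|q|+\alpha|q_x|$. Bound the first term by (10). Bound the second by Cauchy–Schwarz with (13) and (14). This gives
$$\int_{s_0}^r\|\alpha z_x\|_{W^{1,1}(-3,3)}\,ds\le C\sqrt\ell\,\|z_0\|_\varepsilon. \tag{15}$$

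*Step 4: the source term.* Let $T_{s_0,s}$ be the solution operator of (9). Duhamel's formula for (8) reads
$$w(s)=T_{0,s}w(0)+\int_0^sT_{s_0,s}\big[(\mu_xw)(s_0)\big]\,ds_0 .$$
Since $\varepsilon|\mu_{xx}|\le L$, we have $\|\mu_xw\|_\varepsilon\le C\|w\|_\varepsilon$. Then (12) and Gronwall's inequality give $\sup_s\|w(s)\|_\varepsilon\le C$. Applying (15) to each term of Duhamel's formula and integrating over $s_0$ proves the lemma. ∎

### D.2 A sparse description along particles

**A tree in space.** For $0\le k\le\ell$, let $\Gamma_k$ be the grid of mesh $2^{2-k}$ in $[-2,2]^d$ that contains the corners. Put $\Gamma=\Gamma_\ell$. Points of $\Gamma_0$ have level $0$. A point $y\in\Gamma_k\setminus\Gamma_{k-1}$ has level $k$, and its parent $\pi y\in\Gamma_{k-1}$ is obtained by rounding each coordinate down.

For a family $(m_y)_{y\in\Gamma}$, put $\nabla m_y=m_y-m_{\pi y}$, and $\nabla m_y=m_y$ at level $0$. Then $m_y$ is the sum of at most $\ell+1$ increments, namely those of $y$ and its ancestors.

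**A basis in time.** Let $\mathcal H$ consist of the constant $1$ on $[0,1]$ and of the Haar functions of all dyadic intervals longer than $\varepsilon$. These equal $+1$ on the left half of the interval and $-1$ on the right half. For $\chi\in\mathcal H$ put
$$\Lambda_\chi(t)=\|\chi\|_1^{-1}\int_0^t\chi\ \in[0,1].$$
Then
$$\sum_\chi\|\chi\|_1^2\le3,\qquad\sum_\chi|\chi|\le\ell+1,\qquad\sum_\chi\Lambda_\chi\le\ell+1. \tag{16}$$
For bounded $G$, the sum $\sum_\chi(\int_0^1 G\chi)\Lambda_\chi$ is the piecewise linear interpolant of $t\mapsto\int_0^tG$ on the grid of mesh $\varepsilon$. Its error is at most $2\varepsilon\sup|G|$. We add an index $*$ with $\Lambda_*=1$ and write $\mathcal H_*=\mathcal H\cup\{*\}$.

**Proposition D.4.** *Let $d\ge2$, or let $d=1$ with regular coefficients. Let $I=[a,b]\subset[0,1]$ with $|I|\le c_1/\ell$, and put $\delta=\varepsilon/\ell^2$. There are continuous functions $\xi_y:I\to[-3,3]^d$ and $m_{y,\chi}:I\to[-C,C]^d$, for $y\in\Gamma$ and $\chi\in\mathcal H_*$, with the following properties.*

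- **(P1)** *For $s\in I$, every $x\in[-1,1]^d$ is within $C\varepsilon$ of some $\xi_y(s)$.*
- **(P2)** *For $s\in I$ and $t\in[s,1]$, $\ \big|u(s,t,\xi_y(s))-\sum_{\chi\in\mathcal H_*}m_{y,\chi}(s)\Lambda_\chi(t)\big|\le C\varepsilon$.*
- **(P3)** *$\sum_{y,\chi}\#_\delta(\nabla m_{y,\chi})\le C\ell^5\varepsilon^{-d}$.*

*Proof.* We will choose continuous paths such that
$$|\xi_y(s)-y|\le1,\qquad|\xi_y(s)-\xi_{y'}(s)|\le C|y-y'|\qquad(s\in I,\ y,y'\in\Gamma). \tag{17}$$

*Property (P1).* Let $\Xi$ be the multilinear interpolant of $y\mapsto\xi_y(s)$ on $[-2,2]^d$. By (17), $|\Xi(z)-z|\le1$. So for $x\in[-1,1]^d$ the map $z\mapsto x+z-\Xi(z)$ sends $[-2,2]^d$ into itself. Brouwer's theorem gives a point $z$ with $\Xi(z)=x$. Thus $x$ is a convex combination of the points $\xi_y(s)$, with $y$ ranging over the vertices of one grid cell. By (17), these points are within $C\varepsilon$ of each other.

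*Property (P2).* Put $G_y(s,r)=v(s\wedge r,r,\xi_y(s\wedge r))$ for $r\ge a$, and $G_y(s,r)=0$ for $r<a$. Define
$$m_{y,*}(s)=\xi_y(s)-\int_a^s\mu(r,\xi_y(r))\,dr,\qquad m_{y,\chi}(s)=\int_0^1G_y(s,r)\chi(r)\,dr .$$
By Proposition B.2 these functions are continuous, and under (17) they and $G_y$ are bounded by $C$. Since $v(r,r,\cdot)=\mu(r,\cdot)$, equation (5) gives
$$u(s,t,\xi_y(s))=m_{y,*}(s)+\int_0^tG_y(s,r)\,dr\qquad(t\ge s).$$
Now (P2) is the interpolation bound stated after (16).

*Choice of paths and (P3) for $d\ge2$.* Let $\xi_y=X^{a,y}$, with the same Brownian motion for all $y$. Take $p=\ell+2$, so that $|\Gamma|\le2^{dp}$ and $p|I|\le3c_1$. By (3), Markov's inequality and a union bound, (17) with Lipschitz constant $K$ fails with probability at most
$$(2^dC\sqrt{c_1})^p+(2\cdot4^d/K)^p .$$
This is at most $1/4$ if $c_1$ is small and $K$ is large, depending only on $d$ and $L$.

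By the Markov property, $G_y(s,r)=\mathbb E[\mu(r,X_r^{a,y})\mid\mathcal F_s]$ for $r\ge a$. Also, $m_{y,*}(s)=y+\int_a^s\sigma(r,X_r^{a,y})\,dW_r$. So every $m_{y,\chi}$ is a continuous square-integrable martingale. For $y$ of level $k$, (A) and (4) give
$$\mathbb E|\nabla m_{y,*}(b)|^2\le C4^{-k},\qquad\mathbb E|\nabla m_{y,\chi}(b)|^2\le C4^{-k}\|\chi\|_1^2\quad(\chi\in\mathcal H).$$
The first bound uses Itô's isometry, and the second uses the inequalities of Jensen and Minkowski. By Lemma D.2(ii) and (16), the sum in (P3) is bounded by a random variable of mean at most
$$C\delta^{-2}\sum_{k=0}^\ell2^{(d-2)k}\le C\ell^5\varepsilon^{-d}.$$
This variable is at most twice that bound with probability at least $1/2$. Hence some realization satisfies both (17) and (P3), and we fix it.

*Choice of paths and (P3) for $d=1$.* Let $\dot\xi_y=\mu(s,\xi_y)$ with $\xi_y(a)=y$. For small $c_1$, (17) holds by Gronwall's inequality. The functions $m_{y,*}=y$ are constant and contribute at most $|\Gamma|$ to (P3).

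Fix $r\ge a$. By Kolmogorov's equation,
$$\partial_sG_y(s,r)=-\alpha(s,\xi_y(s))\,v_{xx}(s,r,\xi_y(s))\quad\text{for }s<r,$$
and $G_y(\cdot,r)$ is constant for $s\ge r$. The flow preserves order. So, for $y$ of a fixed level $k\ge1$, the intervals $(\xi_{\pi y}(s),\xi_y(s))$ are disjoint subsets of $(-3,3)$. Hence
$$\sum_{y\text{ of level }k}|\partial_s\nabla G_y(s,r)|\le C\|\alpha(s,\cdot)v_{xx}(s,r,\cdot)\|_{W^{1,1}(-3,3)} .$$
This also holds for $k=0$, because the $W^{1,1}$-norm controls the supremum. Moreover, $\sum_{y\text{ of level }k}|\nabla G_y(a,r)|\le C$ by Proposition B.2. Summing over the levels and using Lemma D.3,
$$\sum_y\big(|\nabla G_y(a,r)|+\operatorname{TV}(\nabla G_y(\cdot,r))\big)\le C\ell^{3/2}.$$
Multiply by $\sum_\chi|\chi(r)|\le\ell+1$, integrate over $r$, and apply Lemma D.2(i). The sum in (P3) is at most $|\Gamma|+C\ell^{5/2}/\delta\le C\ell^5/\varepsilon$. ∎

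### D.3 Proof of Theorem D.1

*Step 0: regularization when $d=1$.* Mollify $\mu$ and $\sigma$ in $x$ at scale $\varepsilon$. Multiply them by $\zeta(\varepsilon x)$, where $\zeta\in C_c^\infty$ is fixed and equals $1$ on $[-1,1]$. This changes them by at most $C\varepsilon(1+|x|)^2$.

The results, extended by zero in time, belong to $L^2(\mathbb R;C_0(\mathbb R))$. A sufficiently fine mollification in $t$ therefore changes them by at most $e(t)$, uniformly in $x$, where $\int e^2\le\varepsilon^2$. The final coefficients are regular, with $CL$ in place of $L$. Let $X'$ be the corresponding solution. For $|x|\le1$, Gronwall's inequality and (4) give
$$\mathbb E|X^{s,x}_t-X'^{\,s,x}_t|^2\le C\int_s^t(\varepsilon^2+e(r)^2)\,\mathbb E(1+|X^{s,x}_r|)^4\,dr\le C\varepsilon^2 .$$
So $u$ changes by at most $C\varepsilon$, and we may assume that Proposition D.4 applies. In Steps 1–3 we fix an interval $I=[a,b]$ as in that proposition.

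*Step 1: step functions.* Replace each $\nabla m_{y,\chi}$ by a step function within $\delta$ of it that has $\#_\delta(\nabla m_{y,\chi})$ jumps. All jump sizes are bounded by $C$. Multiply by $\Lambda_\chi(t)$, then sum over $\chi$ and over $y$ and its ancestors. This defines a function $V_y(s,t)$, which is a sum of terms $z_i\mathbf 1_{s\ge s_i}\Lambda_\chi(t)$. By (16), the replacement causes an error of at most $(\ell+1)(\ell+2)\delta\le6\varepsilon$. With (P2),
$$|V_y(s,t)-u(s,t,\xi_y(s))|\le C\varepsilon\qquad(s\in I,\ t\ge s). \tag{18}$$

*Step 2: ramps.* Let $\eta=\varepsilon^2$, and round each jump time $s_i$ up to $s_i'\in a+\eta\mathbb Z$. For $j\in\{0,1,2\}$, let $r_i^j$ be the continuous ramp that rises linearly from $0$ to $1$ on $[s_i'+j\eta/3,\ s_i'+(j+1)\eta/3]$. If $s_i=a$, put $r_i^j=1$ instead. Define $V_y^j$ from $V_y$ by replacing each $\mathbf 1_{s\ge s_i}\Lambda_\chi(t)$ with
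$$\big(r_i^j(s)+\Lambda_\chi(t)-1\big)_+ .$$

Given $s\in I$, let $\underline s$ be $s$ rounded down to $a+\eta\mathbb Z$. Call $j$ *good* if $s-\underline s\notin(j\eta/3,(j+1)\eta/3)$. At least two indices are good. For a good $j$, put $\bar s=\underline s$ if $s-\underline s\ge(j+1)\eta/3$, and $\bar s=\max(a,\underline s-\eta)$ otherwise.

Then $\bar s\in I\cap[s-2\eta,s]$, and $r_i^j(s)=\mathbf 1_{\bar s\ge s_i}$ for all jumps at once. Since $0\le\Lambda_\chi\le1$, it follows that $V_y^j(s,\cdot)=V_y(\bar s,\cdot)$. By (18) and (5), for all $y$ and $t\ge s$,
$$|V^j_y(s,t)-u(\bar s,t,\xi_y(\bar s))|\le C\varepsilon,\qquad|V_y^j(s,s)-\xi_y(\bar s)|\le C\varepsilon. \tag{19}$$

*Step 3: from particles to all $x$.* Let $K$ be the Lipschitz constant in $x$ from Proposition B.2. Define, separately in each output coordinate,
$$F^j(s,t,x)=\min_{y\in\Gamma}\big\{V_y^j(s,t)+K\,|x-V_y^j(s,s)|_1\big\}.$$
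Let $j$ be good. By (19), every term of the minimum is at least $u(\bar s,t,x)-C\varepsilon$. By (P1), some term is at most $u(\bar s,t,x)+C\varepsilon$. Also, $|u(\bar s,t,x)-u(s,t,x)|\le C\sqrt\eta=C\varepsilon$. So the coordinatewise median $F_I$ of $F^0,F^1,F^2$ is within $C\varepsilon$ of $u$ whenever $s\in I$.

We count the parameters of $F_I$. The identity, the absolute value, the minimum of two numbers and the median of three are networks of constant size. Each jump needs $O(1)$ parameters for its ramp, its function $\Lambda_\chi$ and its contribution to the increment $\nabla V_y^j$ of its own node $y$. One further layer, with at most $C\ell|\Gamma|$ parameters, sums these increments along the tree. A binary tree of minima has size at most $C|\Gamma|$ and depth at most $C\ell$. By (P3), $F_I$ has size at most $C\ell^5\varepsilon^{-d}$. Its parameters are bounded by $C/\eta$.

*Step 4: gluing.* Divide $[0,1]$ into $\lceil3\ell/c_1\rceil$ intervals $J_i$ of equal length $\kappa$. Let $I_i$ be the closed $\kappa$-neighbourhood of $J_i$ in $[0,1]$, so that $|I_i|\le c_1/\ell$. Let $B\le C$ bound $|u|$ for $x\in[-1,1]^d$. Set, coordinatewise,
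$$F(s,t,x)=\min_i\Big\{\Pi_BF_{I_i}(s,t,x)+\frac{2B}{\kappa}\operatorname{dist}(s,J_i)\Big\}.$$
If $s\notin I_i$, the $i$-th term is at least $B\ge u$. If $s\in I_i$, it is at least $u-C\varepsilon$. If $s\in J_i$, it is at most $u+C\varepsilon$. Thus $|F-u|\le C\varepsilon$. There are at most $C\ell$ terms, which gives the stated size, depth and parameter bounds. ∎

## E Theoretical convergence results

### E.1 Upper bound

**Theorem E.1.** *Assume (A), and let the scheme be arbitrary. Let $M_0\le M\le N$, and let $R$ be admissible. With probability at least $1-2N^{-2}$, every $\theta\in\Theta_{M,N}$ satisfies*
$$\mathcal E(\theta)\le2\Big(\hat\Phi_N(\theta)-\inf_{\Theta_{M,N}}\hat\Phi_N\Big)+CR^2\Big(\frac{(\log M)^{12/d}}{M^{2/d}}+\frac{M(\log N)^3}N\Big).$$

The proof builds one accurate model from Theorem D.1. It then shows that the variance of the loss difference is controlled by its mean, so that Bernstein's inequality gives an estimation error of order $M/N$, up to logarithms. The following lemma supplies the union bound.

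**Lemma E.2.** *There is $\Theta'\subset\Theta_{M,N}$ with $\log|\Theta'|\le CM(\log N)^3$ such that each $\theta\in\Theta_{M,N}$ has some $\theta'\in\Theta'$ with $\sup_t|Y_t^\theta-Y_t^{\theta'}|\le1/N$ for all observations.*

*Proof.* After deleting unused units and padding with zeros, all hidden layers have width $M$. Put $A=\exp(6(\log N)^3)$. Let $\phi,\phi'$ be two of our networks, of the same shape, whose parameters differ by at most $\kappa$ each. Each layer multiplies maximum-norm bounds by at most $(M+1)N^3$. Induction over the layers therefore gives
$$|\phi(z)|\le A(1+|z|),\qquad\operatorname{Lip}(\phi)\le A,\qquad|\phi(z)-\phi'(z)|\le\kappa A(1+|z|).$$

Let $\theta,\theta'$ be triples that are close in this sense, with latent states $H,H'$. Between observations, write $z$ for the remaining inputs of $f$, so that $|z|\le CN$. By (6), almost everywhere,
$$\tfrac d{dt}|H'|\le|H'|+|f'(0,z)|,\qquad\tfrac d{dt}|H-H'|\le|H-H'|+|f(H',z)-f'(H',z)| .$$
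Both states are reset at each observation. Gronwall's inequality gives $|H'|\le A^C$ and then $|Y^\theta-Y^{\theta'}|\le\kappa A^C$. Choose $\kappa=A^{-C}/N$.

Classify the triples by their depths, by the positions of their nonzero parameters, and by the intervals of length $\kappa$ that contain these parameters. There are at most $(N/\kappa)^{CM}$ classes. Take one element from each nonempty class. ∎

*Proof of Theorem E.1.* Let $\Omega_R=\{X^*\le R\}$. On $\Omega_R$, the processes $X$, $\hat X$ and $Y^\theta$ are bounded by $CR$. Off $\Omega_R$ they are bounded by $CX^*$. So the complement of $\Omega_R$ contributes at most $CN^{-3}$ to the means of $\mathcal L$, $\Delta$ and $S$.

*Step 1: an accurate model.* The coefficients $\mu(t,Rx)/R$ and $\sigma(t,Rx)/R$ satisfy (A), and their conditional mean is $u(s,t,Rx)/R$. Let $F$ be the network that Theorem D.1 provides for them. Put $F_R(s,t,x)=RF(s,t,x/R)$, so that $|F_R-u|\le CR\varepsilon$ for $x\in[-R,R]^d$. Define $\theta^*$ by
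$$\rho=g=\mathrm{id},\qquad f(h,x,s,r)=\big(F_R(s,s+r,x)-h\big)/\varepsilon .$$
Then (6) holds, and $f$ has size at most $C\ell^62^{d\ell}$. Take the largest $\ell$ for which this bound is at most $M$. Then
$$1/N\le\varepsilon\le C(\log M)^{6/d}M^{-1/d}.$$
The depth of $f$ is at most $C\log N$. If the multiplication by $R/\varepsilon$ is done in a separate layer, its parameters are bounded by $CN^2$. Hence $\theta^*\in\Theta_{M,N}$ when $M_0$ is large.

Work on $\Omega_R$, after an observation $x$ at time $s$. The error $e_t=H_t-u(s,t,x)$ is absolutely continuous. By (5),
$$e_s=0,\qquad\dot e_t=-e_t/\varepsilon+(F_R-u)/\varepsilon-v .$$
Since $|v|\le CR$, we get $|e_t|\le CR\varepsilon$. Also $Y^{\theta^*}_{t_i}=X_{t_i}$, so $S(Y^{\theta^*})=0$. Finally,
$$|Y^{\theta^*}_{t_i-}-\hat X_{t_i-}|\le CR\varepsilon+\operatorname{dist}(\hat X_{t_i-},[-R,R]^d).$$
Given the observation times, conditional Jensen bounds the second moment of the last term by $\mathbb E[(X^*)^2\mathbf 1_{X^*>R}]\le N^{-3}$. Lemma C.1 now gives
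$$\mathcal E(\theta^*)\le CR^2(\log M)^{12/d}M^{-2/d}. \tag{20}$$

*Step 2: the variance bound.* Let $U_\theta=(\mathcal L(Y^\theta)-\mathcal L(\hat X))\mathbf 1_{\Omega_R}$. Then
$$|U_\theta|\le CR^2,\qquad|\mathbb EU_\theta-\mathcal E(\theta)|\le CN^{-3}.$$
On $\Omega_R$ we have $0\le S,\Delta\le CR^2$, and the last term of (7) is at most $CR\sqrt\Delta$ in absolute value. Hence $U_\theta^2\le CR^2(S+\Delta)$. By Lemma C.1,
$$\mathbb EU_\theta^2\le CR^2\,\mathcal E(\theta).$$

*Step 3: concentration.* Let $\bar U_\theta$ be the average of $U_\theta$ over the training paths. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
$$|\bar U_\theta-\mathbb EU_\theta|\le\sqrt{CR^2\mathcal E(\theta)z/N}+CR^2z/N\le\tfrac12\mathcal E(\theta)+CR^2z/N .$$
Take $z=\log(2N^2|\Theta'|)$ and a union bound over $\Theta'$. Passing from $\theta$ to its representative $\theta'$ changes $\bar U_\theta$ and $\mathcal E(\theta)$ by at most $CR/N$. So, with probability at least $1-N^{-2}$, all $\theta\in\Theta_{M,N}$ satisfy
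$$|\bar U_\theta-\mathcal E(\theta)|\le\tfrac12\mathcal E(\theta)+\zeta_N,\qquad\zeta_N=CR^2M(\log N)^3/N. \tag{21}$$

Since $\mathbb P(X^*>R)\le N^{-3}$, all training paths lie in $\Omega_R$ with probability at least $1-N^{-2}$. In that case $\bar U_\theta-\bar U_{\theta^*}=\hat\Phi_N(\theta)-\hat\Phi_N(\theta^*)$. Applying (21) to $\theta$ and $\theta^*$ gives
$$\mathcal E(\theta)\le2\big(\hat\Phi_N(\theta)-\hat\Phi_N(\theta^*)\big)+3\mathcal E(\theta^*)+4\zeta_N .$$
Together with (20), this proves the theorem. ∎

**Corollary E.3.** *Let $N\ge N_0$ and $M=\lceil N^{d/(d+2)}\rceil$. Let $\hat\theta_N\in\Theta_{M,N}$ be a measurable choice that minimizes $\hat\Phi_N$ up to $1/N$. Under (A) and (B), with $R=\log N$, every scheme satisfies*
$$\mathbb E\,\mathcal E(\hat\theta_N)\le C(\log N)^{2+\max(3,\,12/d)}\,N^{-2/(d+2)} .$$
*Almost surely, the same bound holds for $\mathcal E(\hat\theta_N)$ for all large $N$. If $\mathbb En<\infty$, then almost surely, for each $k$,*
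$$d_k(Y^{\hat\theta_N},\hat X)=O\big((\log N)^7N^{-1/(d+2)}\big).$$
*Under (A) alone, with $R=\exp((\log N)^{2/3})$, these bounds hold with an additional factor $N^{o(1)}$.*

*Proof.* Combine Theorem E.1 with Lemma B.3. On the exceptional event, use $\mathcal E(\theta)\le CR^2$. The almost sure statements follow from the Borel–Cantelli lemma and Lemma C.1. ∎

None of these choices uses $L$ or the scheme. Under Poisson sampling the rate also holds for the time-integrated error, with one more logarithm.

**Corollary E.4.** *Let the observation times form a Poisson process of intensity $\lambda>0$. Then every $\theta\in\Theta_{M,N}$ satisfies*
$$\mathbb E\int_0^1|Y_t^\theta-\hat X_t|^2dt\le C_\lambda\big(\mathcal E(\theta)\log N+R^2/N\big),$$
*where $C_\lambda$ depends only on $d$, $L$ and $\lambda$.*

*Proof.* The process $|Y^\theta_{t-}-\hat X_{t-}|^2$ is predictable for the filtration generated by the whole path $X$ and the past observation times. By the compensation formula, $\lambda$ times the left side equals $\mathbb E[n\Delta(Y^\theta)]$. The event $\{n\le\log N\}$ contributes at most $\mathcal E(\theta)\log N$. By independence, its complement contributes at most $CR^2\,\mathbb E[n\mathbf 1_{n>\log N}]\le CR^2\,\mathbb E[ne^n]/N$. ∎

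### E.2 Lower bound

A scheme *has a gap at $k\ge2$* if there are $0<a<b\le1$ such that almost surely no observation falls in $(a,b)$, and
$$\mathbb P(n\ge k,\ t_{k-1}\le a,\ t_k\ge b)>0 .$$
Every scheme on a finite grid with $\mathbb P(n\ge2)>0$ has a gap at $2$.

**Theorem E.5.** *Fix $L>0$ and a scheme with $\mathbb En<\infty$ that has a gap at $k$. There is $c>0$, depending only on $d$, $L$ and the scheme, such that every predictor $Z$ learned from $N$ paths satisfies*
$$\sup\mathbb E\,d_k(Z,\hat X)\ge cN^{-1/(d+2)},\qquad\sup\mathbb E\,\mathcal E(Z)\ge cN^{-2/(d+2)} .$$
*The suprema are over models satisfying (A) and (B). They may be restricted to models satisfying all assumptions of HKT.*

*Proof.* In this proof, constants may also depend on the scheme. Since $t_{k-1}>0$, there is $a_0\in(0,a]$ such that the event
$$E_0=\{n\ge k,\ a_0\le t_{k-1}\le a,\ t_k\ge b\}$$
has positive probability. Let $a_1=(a+b)/2$. Fix a nonzero continuous $\psi:[0,1]\to[0,1]$ supported in $[a,a_1]$.

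*The models.* For $1/\eta\in\mathbb N$, divide $[0,1)^d$ into cubes $K_j=x_j+[0,\eta)^d$. For $\nu\in\{0,1\}^{\eta^{-d}}$, let $X_0=0$ and
$$\sigma(t,x)=\frac{L}{\sqrt d}\,\mathbf 1_{[0,a_0)\cup[a_1,b)}(t)\,I_d,\qquad\mu(t,x)=L\psi(t)\sum_j\nu_j\operatorname{dist}(x,K_j^c)\,e_1 ,$$
where $e_1$ is the first unit vector. These models satisfy (A) and (B). Moreover, $\sigma$ is càdlàg in $t$, and $\mu$ is continuous in $t$ uniformly in $x$, as HKT require.

The path is constant on $[a_0,a]$ and on $[b,1]$. Its law on $[0,a]$ does not depend on $\nu$, and $X_a$ is a nondegenerate Gaussian. Furthermore,
$$X_b=\phi_\nu(X_a)+G,$$
where $G$ is an independent, centred, nondegenerate Gaussian and $\phi_\nu$ is the flow of the drift from $a$ to $a_1$. This flow is the identity outside $[0,1)^d$ and preserves each cube. By scaling,
$$\phi_\nu(x)=x+\nu_j\,\eta\,\varphi\big((x-x_j)/\eta\big)\qquad(x\in K_j),$$
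for a nonzero continuous $\varphi$ on $[0,1]^d$ that does not depend on $\eta$.

*Neighbouring models are hard to distinguish.* Let $\nu,\nu'$ differ only at $j$. The observations of a path are a function of the times, of $X|_{[0,a]}$ and of $X_b$. So the Kullback–Leibler divergence between the two laws of the training data is at most
$$CN\,\mathbb E|\phi_\nu(X_a)-\phi_{\nu'}(X_a)|^2\le C'N\eta^{d+2}.$$
Choose $1/\eta=\lceil(2C'N)^{1/(d+2)}\rceil$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

*Summing over the cubes.* On $E_0$ we have $\hat X_{t_k-}=\phi_\nu(X_a)$. On this event, $Z_{t_k-}$ depends on the new path only through its observation times and $X|_{[0,a]}$, whose law does not depend on $\nu$. For fixed training data put
$$D_j(\nu)=\mathbb E\big[\mathbf 1_{E_0}\mathbf 1_{X_a\in K_j}\,|Z_{t_k-}-\phi_\nu(X_a)|\big].$$
In model $\nu$ we have $d_k(Z,\hat X)\ge\sum_jD_j(\nu)$. The density of $X_a$ is bounded below on $[0,1]^d$, so the triangle inequality gives $D_j(\nu)+D_j(\nu')\ge c\eta^{d+1}$. Integrating over the training data and using the total variation bound,
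$$\mathbb E_\nu D_j(\nu)+\mathbb E_{\nu'}D_j(\nu')\ge c\eta^{d+1}/2 .$$
Average over $\nu$ and sum over the $\eta^{-d}$ cubes. Some $\nu$ then has $\mathbb E_\nu\, d_k(Z,\hat X)\ge c\eta/4$, which is the first claim. The second follows from Lemma C.1 and Jensen's inequality. ∎
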